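# The number of nodes needed in the Lyapunov matrix stability test for integral delay systems with constant or scalar affine kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** The stability criterion of Ortiz, Egorov and Mondié for integral delay systems checks a block matrix built from the delay Lyapunov matrix at $r$ equidistant nodes, for every $r$. We ask how few nodes suffice if they may be placed anywhere in the delay interval but must serve a whole range of parameters. We treat the two families used as examples in that work, with the delay scaled to one. For constant matrix kernels of any dimension and spectral radius at most $\rho$, we determine the least number of nodes to within one. It equals $\log_2\log_2\rho+O(1)$, and nodes derived from Sylvester's sequence achieve this, whereas an equidistant test needs exactly $\lceil\rho/\pi\rceil$ nodes. For scalar affine kernels with coefficients bounded by $\rho$, the least number is $\sqrt{\rho/6}+O(\log\log\rho)$.

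## 1 Introduction

Integral delay equations describe renewal processes in population dynamics and epidemiology. In control, they govern the internal dynamics of predictor feedback, so their stability matters when a spectrum assignment law is implemented. In both settings one wants a stability chart, that is, the set of stable systems within a range of parameters.

Ortiz, Egorov and Mondié [1], completing the necessary conditions of [2], gave a criterion suited to this task. A system that has a Lyapunov matrix and no imaginary eigenvalues is exponentially stable if and only if a block matrix formed at $r$ equidistant nodes is positive definite for every $r$. Their two examples, a constant matrix kernel and the affine kernel of the double integrator predictor, suggest that small values of $r$ are enough. The subject is surveyed in [3].

Much effort has gone into making such criteria finite and small. For differential delay systems, sufficient orders of the equidistant test are known [4,5], and they were greatly reduced in [6]. Other works use polynomial [7] or exponential [8] test functions instead. These are upper bounds for general systems. We know of no earlier work that optimizes the positions of the nodes or proves a lower bound valid for all positions.

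We do both for the two families of [1]. For constant kernels, the best $r$ nodes are exact up to a spectral radius between $2q_r-1$ and $\pi(q_r-1)+1$, where $q_r=2,6,42,1806,\dots$ grows doubly exponentially. The corresponding radius for $r$ equidistant nodes is $\pi r$. For scalar affine kernels, the best range grows only as $6r^2$. The constructions are specific to these families. The lower bounds hold for every class of systems that contains them.

The arithmetic behind the first lower bound comes from the theory of lattice simplices with one interior lattice point [9–12] and from Soundararajan's argument on Egyptian fractions [13]. The new steps are the reduction of the stability test to this arithmetic and the resulting constructions and bounds.

Sections 2 and 3 describe the systems and the test. Section 4 computes the test in closed form, and Section 5 contains the estimates on nodes. The main theorems are in Section 6, followed by examples and concluding remarks. The longer proofs are deferred to the appendix.

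*Notation:* $Q>0$ means that $Q$ is positive definite, $v^*$ is the conjugate transpose of $v$, $\|B\|$ is the spectral norm, and $\delta$ is the Dirac distribution. The fractional part of $x$ is $\langle x\rangle=x-\lfloor x\rfloor$. Expressions such as $\sin(\beta t)/\beta$ and $\beta\cot\beta$ are extended to $\beta=0$ by continuity. "Stable" means exponentially stable.

## 2 The System

We study
$$x(t)=\int_{-1}^{0}F(\theta)x(t+\theta)\,d\theta,\qquad t\ge0,\tag{1}$$
where $x(t)\in\mathbb R^n$ and $F$ has bounded variation. A delay $h$ reduces to this case on replacing $F(\theta)$ by $hF(h\theta)$ and dividing the nodes by $h$. The eigenvalues of (1) are the zeros of $\det H$, where
$$H(s)=I-\int_{-1}^0e^{s\theta}F(\theta)\,d\theta.$$

**Assumption 1.** No eigenvalue of (1) lies on the imaginary axis.

The first family has a constant kernel $B\in\mathbb R^{n\times n}$:
$$x(t)=B\int_{-1}^0x(t+\theta)\,d\theta.\tag{2}$$
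The second is scalar:
$$x(t)=\int_{-1}^0(c_2-c_1\theta)\,x(t+\theta)\,d\theta.\tag{3}$$
Equation (3) is the internal dynamics of the predictor that assigns the polynomial $s^2-c_2s-c_1$ to a double integrator with input delay [1, Example 1]. This polynomial is Hurwitz exactly when $c_1,c_2<0$.

## 3 Auxiliary Elements

Let Assumption 1 hold and let $W>0$. Put
$$K_0=-H(0)^{-1},\quad F_1=\int_{-1}^0\theta F(\theta)\,d\theta,\quad S=K_0F_1K_0,\quad P=S^TWK_0-K_0^TWS.$$

**Definition 1** ([1]). A *Lyapunov matrix* is a locally absolutely continuous function $U:\mathbb R\to\mathbb R^{n\times n}$ whose first two weak derivatives are bounded on each segment not having $0$ as an interior point, and which satisfies
$$U(\tau)=\int_{-1}^0U(\tau+\theta)F(\theta)\,d\theta,\qquad\tau\ge0,\tag{4}$$
$$U(\tau)-U^T(-\tau)=P+\tau K_0^TWK_0,\qquad\tau\in\mathbb R.\tag{5}$$

For a set $T$ of nodes $0<\tau_1<\dots<\tau_r\le1$, put $\tau_0=0$ and
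$$\mathcal K(T)=\big[L(\tau_j,\tau_k)\big]_{j,k=1}^r,\qquad L(s,t)=U(0)-U(-s)-U(t)+U(t-s).$$
The equidistant set is $E_r=\{1/r,2/r,\dots,1\}$. We use three results from [1].

- **(F1)** System (1) is stable if and only if all its eigenvalues have negative real parts (see the proof of Theorem 4 there).
- **(F2)** A stable system has a Lyapunov matrix, and $\mathcal K(T)>0$ for every $T$ (Section 4.1, Theorem 3 and Corollary 4 there).
- **(F3)** If Assumption 1 holds and a Lyapunov matrix satisfies $\mathcal K(E_r)>0$ for all $r\ge2$, then the system is stable (Theorem 5 there).

**Definition 2.** The set $T$ *accepts* a system with weight $W$ if Assumption 1 holds and there is a Lyapunov matrix with $\mathcal K(T)>0$. It is *exact* on a family of systems if it accepts no unstable member.

By (F2), acceptance by an exact set is necessary and sufficient for stability within the family. A system accepted by $T$ is also accepted by every nonempty subset of $T$.

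Finally, let $q_0=1$, $p_j=q_{j-1}+1$ and $q_j=p_jq_{j-1}$. Then $p_j=2,3,7,43,\dots$ is Sylvester's sequence, and induction gives, for $k\ge1$,
$$\sum_{j=1}^k\frac1{p_j}=1-\frac1{q_k},\qquad 2^{2^{k-1}}\le q_k<2^{2^k}.\tag{6}$$

## 4 The Lyapunov Matrix and the Test in Closed Form

We first replace (4) and (5) by one equation for $-U''$, of the kind used in Krein's theory of accelerants. The proof is in Appendix A.

**Lemma 1.** Let Assumption 1 hold. The map $U\mapsto A=-U''$, with the derivative taken on $(-1,0)\cup(0,1)$, is a bijection from the Lyapunov matrices onto the bounded solutions of
$$A(\tau)=WF(-\tau)+\int_{-1}^0A(\tau+\theta)F(\theta)\,d\theta,\qquad A(-\tau)=A^T(\tau),\qquad\text{a.e. }\tau\in(0,1).\tag{7}$$
Moreover, $U''=-W\delta-A$ on $(-1,1)$, and therefore
$$L(s,t)=\min(s,t)\,W+\int_0^s\!\!\int_0^tA(\eta-\xi)\,d\eta\,d\xi.\tag{8}$$

### 4.1 The Case of a Constant Kernel

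For $b=\alpha+i\beta$ put
$$\phi(t)=\cos\beta t-\alpha\frac{\sin\beta t}{\beta},\qquad D=\phi(1),\qquad B_b=\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}.\tag{9}$$
If $D\ne0$, define a Hermitian kernel by
$$\ell_b(s,t)=\overline{\ell_b(t,s)}=e^{i\beta(t-s)}\,\frac{\sin\beta s}{\beta}\,\frac{\phi(1-t)}{D},\qquad s\le t.\tag{10}$$
Let $\Omega(T)$ be the set of $b\in\mathbb C$ with $D\neq0$ and $[\ell_b(\tau_j,\tau_k)]_{j,k=1}^r>0$. It is symmetric about the real axis. The next lemma is proved in Appendix B.

**Lemma 2.** If $T$ accepts system (2) for some $W>0$, then every eigenvalue of $B$ lies in $\Omega(T)$. Conversely, if $b\in\Omega(T)$, then system (2) with $B=B_b$ and $W=I$ has a unique Lyapunov matrix and is accepted by $T$.

The set $\Omega(T)$ has an arithmetic description.

**Lemma 3.** A real number $b$ lies in $\Omega(T)$ if and only if $b<1$ or $b(1-\tau_r)>1$. If $\beta>0$ and $\psi=\arg b\in(0,\pi)$, then $b\in\Omega(T)$ if and only if
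$$0<\Big\langle\frac{\beta\tau_1}{\pi}\Big\rangle<\dots<\Big\langle\frac{\beta\tau_r}{\pi}\Big\rangle<\Big\langle\frac{\beta-\psi}{\pi}\Big\rangle.\tag{11}$$
When $\tau_r=1$, the last inequality can be replaced by $\alpha<\beta\cot\beta$.

*Proof.* Let $g_1,\dots,g_r$ be real and $g_{r+1}=0$. Then
$$\sum_{j,k}g_{\max(j,k)}\bar w_jw_k=\sum_j(g_j-g_{j+1})\,|w_1+\dots+w_j|^2.$$
Hence $[g_{\max(j,k)}]>0$ if and only if $g_1>\dots>g_r>0$.

For real $b\neq1$ and $s\le t$ we have $\ell_b(s,t)=st\big(1/t+b/(1-b)\big)$. Taking $g_j=1/\tau_j+b/(1-b)$ gives the first claim.

Let $\beta>0$ and $\omega=\beta-\psi$. Then $\phi(t)=\sin(\psi-\beta t)/\sin\psi$, so $D\ne0$ means $\sin\omega\ne0$. If $\sin\beta\tau_j=0$ for some $j$, a diagonal entry vanishes and (11) fails too. Otherwise, for $j\le k$,
$$\ell_b(\tau_j,\tau_k)=\beta^{-1}e^{i\beta(\tau_k-\tau_j)}\sin\beta\tau_j\,\sin\beta\tau_k\,(\cot\beta\tau_k-\cot\omega).$$
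Positive definiteness is thus equivalent to $\cot\beta\tau_1>\dots>\cot\beta\tau_r>\cot\omega$. This is (11), because the cotangent has period $\pi$ and decreases on $(0,\pi)$.

When $\tau_r=1$, the last inequality says that $\ell_b(1,1)=\sin\beta/(\beta D)$ is positive, that is, $\alpha<\beta\cot\beta$. ∎

This recovers the stability domain found by Kharitonov and Melchor-Aguilar [14].

**Corollary 1.** System (2) is stable if and only if all eigenvalues of $B$ lie in
$$\Omega=\{\alpha+i\beta:\ |\beta|<\pi,\ \alpha<\beta\cot\beta\}.$$

*Proof.* For $\beta>0$, membership in $\Omega$ means $\beta<\psi$, and then (11) holds for every $T$. Real points of $\Omega$ also lie in every $\Omega(T)$. Conversely, let $b$ lie in every $\Omega(T)$. The choice $T=\{\pi/|\beta|\}$ excludes $|\beta|\ge\pi$, and $T=\{1\}$ gives $\alpha<\beta\cot\beta$.

By Lemma 2, (F2) and (F3), the claim holds for $B=B_b$. The general case follows from (F1), since $\det H(s)$ is the product of the factors $1-b(1-e^{-s})/s$ over the eigenvalues $b$ of $B$. ∎

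### 4.2 The Case of an Affine Kernel

For system (3) we may take $W=1$. Put
$$\alpha=c_2+\frac{c_1}{2},\qquad\beta^2=\frac{c_1(\alpha-1)}{2},\tag{12}$$
and define $D$ by (9). Here $\beta$ is either nonnegative or purely imaginary, and $D$ is real in both cases. The proof of the following lemma is in Appendix C.

**Lemma 4.** System (3) satisfies Assumption 1 and has a Lyapunov matrix if and only if $\alpha\ne1$ and $D\ne0$. The Lyapunov matrix is then unique, the solution of (7) is
$$a(\tau)=\frac{\alpha\cos\big(\beta(2|\tau|-1)\big)-\beta\sin\big(\beta(2|\tau|-1)\big)}{D},\tag{13}$$
and $L(1,1)=\sin\beta/(\beta D)$. If $\beta$ is real, then $L=\operatorname{Re}\ell_{\alpha+i\beta}$.

We also need the stability region of (3), which was explored numerically in [1,15].

**Corollary 2.** System (3) is stable if and only if $\alpha<1$, $\beta^2<\pi^2$ and $D>0$.

*Proof.* Let (3) be stable. Since $H(0)=1-\alpha$ and $H(+\infty)=1$, we have $\alpha<1$. If $\beta\ge\pi$, then $L(\pi/\beta,\pi/\beta)=0$, contrary to (F2). So $\beta^2<\pi^2$, and $L(1,1)>0$ gives $D>0$.

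Conversely, assume the three inequalities. If $\beta$ is real, then $\alpha+i\beta\in\Omega$. The real part of a positive definite Hermitian matrix is positive definite, so (F3) applies.

If $\beta^2<0$, the parameters lie in the convex set $\{c_1\ge0,\ \alpha<1\}$, which contains the zero kernel. On this set $D>0$, so no eigenvalue is imaginary by Lemma 4. Also $H(s)\to1$ as $|s|\to\infty$ in $\operatorname{Re}s\ge0$, locally uniformly in the parameters. The number of eigenvalues in the right half-plane is therefore constant on the set, hence zero. ∎

For $\lambda=2\beta\ne0$, expanding (13) gives
$$a(\tau)=a(0)\cos\lambda\tau-\tfrac{\lambda}{2}\sin\lambda|\tau|.\tag{14}$$
Thus $u=a/\lambda^2$ satisfies $u''=-\lambda^2u-\delta=-a-\delta$, and $U-u$ is affine on $[-1,1]$. Consequently, for real weights with $w_0+\dots+w_r=0$,
$$\sum_{j,k=1}^rw_jw_kL(\tau_j,\tau_k)=\sum_{j,k=0}^rw_jw_k\,u(\tau_k-\tau_j).\tag{15}$$
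We denote the right-hand side by $Q(w)$, whether or not the weights sum to zero.

## 5 Key Results

We begin with nodes that keep the unstable part of $\Omega(T)$ far from the origin.

**Lemma 5.** Let $\tau_j=\kappa(1-1/q_j)$ for $j=1,\dots,r$, where $\kappa\ge1$ and $\tau_r\le1$. Put $\varepsilon=\max(\kappa-1,\,1-\tau_r)$. Then every $b\in\Omega(T)\setminus\Omega$ satisfies $|b|>1/\varepsilon$.

*Proof.* For real $b$ this follows from Lemma 3. Let $\beta>0$, $y=\kappa\beta/\pi$ and $M=\lfloor\beta\tau_r/\pi\rfloor$. By (6), $\beta(\tau_j-\tau_{j-1})/\pi=y/p_j$. Since the fractional parts in (11) increase, the integer parts of these increments add up:
$$M=\sum_{j=1}^r\Big\lfloor\frac y{p_j}\Big\rfloor\le\lfloor y\rfloor\Big(1-\frac1{q_r}\Big).$$
The last inequality in (11) provides an integer $l$ with
$$(1-\varepsilon)\beta\le\beta\tau_r<\beta-\psi+\pi l<\pi(M+1).$$

If $y\ge1$, then $M<\lfloor y\rfloor$, so $\pi(M+1)\le\pi y\le(1+\varepsilon)\beta$. Hence $|\psi-\pi l|<\varepsilon\beta$.

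If $y<1$, then $M=0$ and $\beta<\pi$. Since $b\notin\Omega$, we have $0\le\beta-\psi<\pi$. Hence $l=0$ and $\psi<\varepsilon\beta$.

In both cases $\sin\psi<\varepsilon\beta$, so $|b|=\beta/\sin\psi>1/\varepsilon$. ∎

To treat arbitrary nodes we need a one-sided approximation lemma. It is a version of the results of Hensley [9], Averkov [11] and Ambro [12] that keeps track of the denominator. Appendix D gives a complete proof by their method.

**Lemma 6.** Let $d_1,\dots,d_r>0$ have sum one. There are nonnegative integers $m_j$, not all zero, such that $N=1+\sum_j m_j$ satisfies
$$N\le q_r,\qquad m_j\le N\Big(1-\frac1{q_r}\Big)d_j,\quad j=1,\dots,r.$$

**Lemma 7.** For every set $T$ of $r$ nodes,
$$R:=\inf\{|b|:\ b\in\Omega(T)\setminus\Omega\}\le\pi(q_r-1)+1.$$

*Proof.* Apply Lemma 6 to $d_j=(\tau_j-\tau_{j-1})/\tau_r$. Take $y$ with $N(1-1/q_r)<y<N$, and put $\beta=\pi y/\tau_r$. Then
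$$\frac{\beta(\tau_j-\tau_{j-1})}{\pi}=m_j+\varepsilon_j,\qquad\varepsilon_j>0,\qquad\sum_j\varepsilon_j=y-(N-1)<1.$$
So $\langle\beta\tau_j/\pi\rangle=\varepsilon_1+\dots+\varepsilon_j$, and all inequalities in (11) except the last hold. Also $y>N-1\ge1$, so $\beta>\pi$.

For $\omega\in(\pi y,\pi N)$ with $\sin(\beta-\omega)\ne0$, choose $\psi\in(0,\pi)$ congruent to $\beta-\omega$ modulo $\pi$. The number $b=\beta e^{i\psi}/\sin\psi$ satisfies (11) and lies outside $\Omega$.

The interval for $\omega$ has length $\pi(N-y)<\pi$. The supremum of $|\sin(\beta-\omega)|$ over it is therefore at least $\sin(\pi(N-y)/2)\ge N-y$. This gives $R\le\beta/(N-y)$. Letting $y$ decrease to $N(1-1/q_r)$, we obtain
$$\tau_rR\le\pi(q_r-1).$$
The real points of $\Omega(T)$ in Lemma 3 give $(1-\tau_r)R\le1$. Adding the two inequalities proves the claim. ∎

For system (3) we use two half-size copies of the nodes $1-1/q_j$, together with the endpoints. For $k\ge1$, put $t_j=\frac12(1-1/q_j)$ for $0\le j\le k$, and $t_{k+1}=\frac12$. The set
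$$S_k=\{t_j,\ t_j+\tfrac12:\ j=1,\dots,k+1\}$$
has $2k+2$ nodes and contains $1$. The next two lemmas are proved in Appendices E and F.

**Lemma 8.** The set $S_k$ accepts no system (3) with $\pi\le\beta<\pi q_k$.

**Lemma 9.** Consider system (3) with $\alpha>1$ and $c_1<0$, which is unstable.

i) If $E_m$ accepts it, then $|c_1|>6m^2$.

ii) If $T$ has $r$ nodes and $c_1<-6r^2$ is fixed, then $T$ accepts it for all $\alpha>1$ sufficiently close to $1$.

## 6 Main Result: The Number of Nodes

Let $\mathcal B_\rho$ be the family of systems (2), of all dimensions and with all weights $W>0$, for which $B$ has spectral radius at most $\rho$.

**Theorem 1.** Let $r\ge1$.

i) The $r$ nodes
$$\tau_j=\frac{2q_r}{2q_r-1}\Big(1-\frac1{q_j}\Big),\qquad j=1,\dots,r,\tag{16}$$
are exact on $\mathcal B_\rho$ for $\rho\le2q_r-1$.

ii) If $\rho>\pi(q_r-1)+1$, no set of $r$ nodes is exact on $\mathcal B_\rho$. Each such set accepts an unstable system (2) with $n=2$, $W=I$, $\|B\|\le\rho$ and a unique Lyapunov matrix.

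iii) The equidistant set $E_r$ is exact on $\mathcal B_\rho$ if and only if $\rho\le\pi r$.

*Proof.* By Lemma 2 and Corollary 1, $T$ is exact on $\mathcal B_\rho$ if and only if $\Omega(T)\setminus\Omega$ contains no $b$ with $|b|\le\rho$.

For the nodes (16), $\kappa-1=1-\tau_r=1/(2q_r-1)$, so Lemma 5 gives i). Part ii) follows from Lemma 7 with $B=B_b$, whose norm is $|b|$.

For iii), let $x=\beta/\pi>0$. The numbers $\langle jx/r\rangle$, $j=1,\dots,r$, are positive and increasing if and only if $0<\langle x/r\rangle<1/r$. By Lemma 3, the part of $\Omega(E_r)$ in the open upper half-plane is
$$\bigcup_{l=0}^\infty\big\{\alpha+i\beta:\ \pi rl<\beta<\pi(rl+1),\ \ \alpha<\beta\cot\beta\big\},\tag{17}$$
and its real points lie in $\Omega$. The set with $l=0$ is the upper half of $\Omega$. The other sets lie outside $\Omega$ and satisfy $|b|>\pi r$. The set with $l=1$ contains $i\beta$ for all $\beta$ slightly greater than $\pi r$. ∎

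**Corollary 3.** Let $k$ be the least positive integer with $2q_k-1\ge\rho$. The least number of nodes in a set exact on $\mathcal B_\rho$ is $k$ or $k-1$. It equals $\log_2\log_2\rho+O(1)$ as $\rho\to\infty$.

*Proof.* By Theorem 1, $k$ nodes suffice. If $1\le r\le k-2$, then $\pi(q_r-1)+1<2q_{r+1}-1<\rho$, so $r$ nodes do not. The asymptotic formula follows from (6). ∎

**Remark 1.** Lemma 5 with $\kappa=1$ shows that the first $r$ terms of the fixed sequence $\frac12,\frac56,\frac{41}{42},\frac{1805}{1806},\dots$ are exact on $\mathcal B_{q_r}$. Thus nested tests cost at most a factor of two in the radius, compared with (16).

We turn to the affine kernel.

**Theorem 2.** Let $\rho\ge2$. Let $r_1$ be the least number of nodes in a set exact on all systems (3) with $|c_1|,|c_2|\le\rho$. Let $r_2$ be the same number for the stabilizing gains $-\rho\le c_1,c_2<0$. Then
$$\sqrt{\rho/6}\ \le\ r_1\ \le\ \sqrt{\rho/6}+2\log_2\log_2\rho+6,$$
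$$\log_2\log_2\rho-2\ \le\ r_2\ \le\ 2\log_2\log_2\rho+6.$$
The equidistant set $E_r$ is exact on neither family unless $r>\rho/(2\pi)-1/2$.

*Proof. Upper bounds:* Take $k=\lceil\log_2\log_2\rho\rceil+1$ and $m=\lceil\sqrt{\rho/6}\,\rceil$. Then $q_k\ge\rho$ by (6), and $S_k$ has at most $2\log_2\log_2\rho+6$ nodes.

Suppose that $S_k$ accepts a system with $|c_1|,|c_2|\le\rho$. By (12), $\beta^2\le\rho(3\rho/2+1)/2\le\rho^2$, so Lemma 8 gives $\beta^2<\pi^2$. The node $1$ then gives $D>0$.

If $\alpha<1$, the system is stable by Corollary 2. This covers all $c_1,c_2<0$ and proves the bound on $r_2$.

Assumption 1 excludes $\alpha=1$. If $\alpha>1$, then $D>0$ forces $\beta^2<0$, because $\beta\cot\beta\le1$ on $[0,\pi)$. Hence $-6m^2\le c_1<0$, and $E_m$ does not accept the system, by Lemma 9. So $S_k\cup E_m$ is exact on the whole square. The two sets share the node $1$, which gives the bound on $r_1$.

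*Lower bounds:* Let $T$ have $r$ nodes. If $6r^2<\rho$, take $c_1=-\rho$ and $\alpha$ slightly greater than $1$. Then $0<c_2=\alpha+\rho/2<\rho$, and $T$ accepts this unstable system by Lemma 9. Thus $r_1\ge\sqrt{\rho/6}$.

For the remaining claims, suppose that $\alpha+i\beta\in\Omega(T)$ with $\beta>\pi$ and $\alpha\le-\beta$. Solving (12) gives
$$c_1=-\frac{2\beta^2}{1+|\alpha|}\in(-2\beta,0),\qquad c_2=\alpha+\frac{\beta^2}{1+|\alpha|}\in(\alpha,0).\tag{18}$$
This system is unstable by Corollary 2. It is accepted by $T$, because $L=\operatorname{Re}\ell_{\alpha+i\beta}$.

Lemma 7, applied to $T\cup\{1\}$, gives $b\in\Omega(T\cup\{1\})\setminus\Omega$ with $|b|<\pi q_{r+1}$. By Lemma 3 we may assume that its imaginary part satisfies $\beta>\pi$, and we may lower its real part to $-|b|$ without leaving $\Omega(T\cup\{1\})$. By (18), exactness on the stabilizing gains requires
$$\rho<2\pi q_{r+1}<2^{2^{r+2}}.$$
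This is the lower bound on $r_2$.

For $T=E_r$, formula (17) allows $\beta=-\alpha=\pi(r+\frac12)$. By (18), exactness then requires $\rho<\pi(2r+1)$. ∎

## 7 Illustrative Examples

**Example 1.** The table evaluates the bounds of Theorem 1.

| $r$ | Radius reached by (16) | Upper bound for any $r$ nodes (rounded up) | Equidistant nodes needed to match (16) |
|---|---|---|---|
| 2 | 11 | 17 | 4 |
| 3 | 83 | 130 | 27 |
| 4 | 3611 | 5672 | 1150 |
| 5 | 6 526 883 | 10 252 404 | 2 077 572 |

The $4\times4$ matrix in [1, Example 2] has characteristic polynomial $z^4+b_2z^3+z^2+b_1z+2$. Its spectral radius is at most $1+\max(2,|b_1|,|b_2|)$. The nodes $\frac{42}{83},\frac{70}{83},\frac{82}{83}$ therefore give the exact stability chart on $|b_1|,|b_2|\le82$ from one $12\times12$ matrix per parameter point.

**Example 2.** In [1], the chart for that matrix was obtained with $E_2$. By (17), this test is correct wherever the eigenvalues of $B$ satisfy $|\beta|\le2\pi$. It can fail beyond that range: it accepts the unstable system with $B=B_b$, $b=9\pi i/4$ and $W=I$.

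For $b=i\pi(60+\frac14)$, the unstable system is accepted by $E_r$ exactly when $r$ divides $60$. It passes for $r=2,\dots,6$, fails for $r=7,8,9$, and passes again for $r=10$.

**Example 3.** Formula (18) with $\beta=-\alpha=11\pi/2$ gives $c_1\approx-32.67$ and $c_2\approx-0.945$. These gains assign a Hurwitz polynomial to the double integrator and pass $E_5$, the largest test shown in [1, Example 1]. Nevertheless, the internal dynamics are unstable. By the proof of Theorem 2, the ten nodes $S_4$ are exact on all stabilizing gains with $|c_1|,|c_2|<1806\pi$.

## 8 Conclusion

No fixed finite set of nodes decides stability, even for $2\times2$ constant kernels or for scalar affine kernels. On bounded parameter ranges, the placement of the nodes determines how many are needed. Equidistant nodes must grow at least linearly with the range. Well-placed nodes grow doubly logarithmically for constant kernels and for the stabilizing predictor gains of the double integrator, and as a square root for all scalar affine kernels.

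These results assume exact nodes and exact values of the Lyapunov matrix; sensitivity to rounding is not addressed. A factor of at most $\pi/2$ remains between the two radii in Theorem 1, and an asymptotic factor of two remains between the bounds on $r_2$.

## Appendix A. Proof of Lemma 1

Introduce the commuting operators
$$(\mathcal DV)(\tau)=V(\tau)-\int_{-1}^0V(\tau+\theta)F(\theta)\,d\theta,\qquad(\mathcal D'V)(\tau)=V(\tau)-\int_{-1}^0F^T(\theta)V(\tau-\theta)\,d\theta.$$
With $H_0=H(0)$,
$$\mathcal D(X+\tau Y)=(X+\tau Y)H_0-YF_1,\qquad\mathcal D'(X+\tau Y)=H_0^T(X+\tau Y)+F_1^TY.$$
Both operators are therefore bijections on affine matrix functions. Using $K_0H_0=-I$ and $H_0^TPH_0=F_1^TK_0^TW-WK_0F_1$, we find
$$\mathcal D'\mathcal D\,(P+\tau K_0^TWK_0)=\tau W.\tag{19}$$

Let $U$ have the regularity of Definition 1 and satisfy (4). Put $\widetilde U(\tau)=U^T(-\tau)$, and suppose that $G=U-\widetilde U$ is affine. We claim that (5) holds if and only if the jump $J=U'(0+)-U'(0-)$ equals $-W$.

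By (4), $Z=\mathcal D'\mathcal DU$ vanishes for $\tau\ge0$. Since $(\mathcal D'\widetilde U)(\tau)=(\mathcal DU)^T(-\tau)$, the function $\mathcal D\mathcal D'\widetilde U$ vanishes for $\tau\le0$. Hence $Z=\mathcal D'\mathcal DG$ for $\tau\le0$, and $Z$ is affine there.

The difference $Z-U$ is continuously differentiable, because it consists of convolutions of a locally Lipschitz function with bounded kernels of compact support. So $Z'$ has the jump $J$ at zero, and $\mathcal D'\mathcal DG=-\tau J$. Comparison with (19) proves the claim.

For a Lyapunov matrix we thus have $U''=-W\delta-A$. Differentiating (4) and (5) twice gives (7), and integrating twice gives (8).

If two Lyapunov matrices give the same $A$, their difference is affine on $[-1,1]$ and is annihilated by $\mathcal D$ on $[0,1]$. It therefore vanishes on $[-1,1]$, and then on $\mathbb R$ by (4) and (5).

Conversely, let $A$ be a bounded solution of (7). Extend it to $\tau>1$ by solving the renewal equation $\mathcal DA=0$, and to $\tau<-1$ by $A(-\tau)=A^T(\tau)$. The function
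$$U_0(\tau)=-\tfrac12|\tau|W-\int_0^\tau(\tau-\xi)A(\xi)\,d\xi$$
satisfies $\widetilde U_0=U_0$ and $(\mathcal DU_0)''=0$ on $(0,\infty)$. Choose an affine $V$ with $\mathcal DV=\mathcal DU_0$ on $[0,\infty)$. Then $U=U_0-V$ satisfies (4), the difference $U-\widetilde U$ is affine, and $J=-W$. By the claim, $U$ is a Lyapunov matrix. ∎

## Appendix B. Proof of Lemma 2

Let $T$ accept the system, and let $Bv=bv$ with $v^*Wv=1$. By (7), the function $a=v^*Av$ satisfies
$$a(\tau)=b\,y(\tau),\qquad y(\tau):=1+\int_{\tau-1}^\tau a(\xi)\,d\xi,\qquad a(-\tau)=\overline{a(\tau)},\qquad0<\tau<1.\tag{20}$$
It follows that $y(1-\tau)=\overline{y(\tau)}$ and
$$y'(\tau)=a(\tau)-\overline{a(1-\tau)}=2i\beta\,y(\tau).$$
So $y=Ce^{i\beta(2\tau-1)}$ with $C$ real. The condition $y(1)=1+b\int_0^1y$ reads $CD=1$. Thus $D\ne0$ and
$$a(\tau)=b\,e^{i\beta(2\tau-1)}/D,\qquad0<\tau<1.\tag{21}$$

By (8), for $s\le t$ the function $v^*L(s,t)v$ has $t$-derivative
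$$\int_0^sa(t-\xi)\,d\xi=b\,e^{i\beta(2t-1-s)}\frac{\sin\beta s}{\beta D}.$$
Its value at $t=1$ is
$$\int_0^sy(1-\xi)\,d\xi=e^{i\beta(1-s)}\frac{\sin\beta s}{\beta D}.$$
The function (10) has the same derivative and the same value at $t=1$, so $v^*Lv=\ell_b$. Therefore
$$[\ell_b(\tau_j,\tau_k)]_{j,k=1}^r=(I_r\otimes v)^*\mathcal K(T)(I_r\otimes v)>0.$$

Conversely, let $b\in\Omega(T)$, $B=B_b$ and $W=I$. If $1-b(1-e^{-s})/s$ vanishes at $s=2i\mu$ with $\mu$ real, then $e^{i\mu}=b\sin\mu/\mu$. This forces $\mu=\beta$ and $D=0$, which is excluded. The same applies to $\bar b$, so Assumption 1 holds.

Define $a$ by (21) and Hermitian symmetry. The corresponding $y$ has the same derivative and the same value at $1$ as $e^{i\beta(2\tau-1)}/D$, so (20) holds. The map $z\mapsto B_z$ preserves sums and products and turns conjugation into transposition. Hence $A(\tau)=B_{a(\tau)}$ solves (7). The resulting $\mathcal K(T)$ is the real form of $[\ell_b(\tau_j,\tau_k)]$ and is positive definite.

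For uniqueness, let $A$ solve (7) with $W=0$, and take $v=(1,-i)^T$, so that $B_bv=bv$. The calculation above, without the constant $1$ in $y$, gives $CD=0$. Hence $v^*Av=0$.

The function $a=v^TAv$ is even and satisfies $a=by$ with $y=\int_{\tau-1}^\tau a$. Now $y(1-\tau)=y(\tau)$, so $y'=0$ and $y=by$. Since $D\neq0$ implies $b\ne1$, we get $v^TAv=0$. The matrix $A$ is real and $v,\bar v$ form a basis, so $A=0$. ∎

## Appendix C. Proof of Lemma 4

Here $F(-t)=\alpha+c_1(t-\frac12)$. For a bounded even function $a$ and $0\le\tau\le1$, put
$$y(\tau)=1+\int_{\tau-1}^\tau a(\xi)\,d\xi,\qquad z(\tau)=\tau-\tfrac12+\int_{\tau-1}^\tau\big(\tau-\xi-\tfrac12\big)a(\xi)\,d\xi.$$
Then $y(1-\tau)=y(\tau)$, $z(1-\tau)=-z(\tau)$, and
$$y'=a(\tau)-a(1-\tau),\qquad z'=y-\tfrac12\big(a(\tau)+a(1-\tau)\big).\tag{22}$$

Equation (7) says that $a=\alpha y+c_1z$ on $(0,1)$. If it holds, then $y'=2c_1z$ and $z'=(1-\alpha)y$, so $y''=-4\beta^2y$. By symmetry,
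$$y=C\cos\big(\beta(2\tau-1)\big),\qquad a=\alpha y+y'/2.$$
The condition $y(1)=1+\int_0^1a$ reads $CD=1$. This gives $D\neq0$ and (13).

Conversely, let $D\ne0$ and define $a$ by (13). The first equation in (22) and the value of $y(1)$ give $y=\cos(\beta(2\tau-1))/D$. The second equation and $z(\frac12)=0$ give $c_1z=y'/2$. So (7) holds.

It remains to check Assumption 1. We have $H(0)=1-\alpha$ and, for real $\mu\neq0$,
$$e^{i\mu}H(2i\mu)=\cos\mu-\alpha\frac{\sin\mu}{\mu}+i\Big(\sin\mu+c_1\frac{\sin\mu-\mu\cos\mu}{2\mu^2}\Big).$$
If this vanishes, then $\mu\cos\mu=\alpha\sin\mu$ and $\sin\mu\ne0$. The imaginary part then gives $\mu^2=\beta^2$, so $D=0$. Thus Assumption 1 holds when $\alpha\ne1$ and $D\ne0$, and Lemma 1 gives existence and uniqueness.

By (8), $L(1,1)=\int_0^1y=\sin\beta/(\beta D)$. For real $\beta$, the function (13) is the real part of (21), so $L=\operatorname{Re}\ell_{\alpha+i\beta}$. ∎

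## Appendix D. Proof of Lemma 6

Relabel so that $d_1\ge\dots\ge d_r$. For $x_j=\kappa d_j$ write
$$\Sigma_k=x_1+\dots+x_k,\qquad\Pi_k=x_1\cdots x_k,\qquad\Sigma_0=0,\quad\Pi_0=1.$$
Take the largest $\kappa>0$ such that $\Sigma_k+\Pi_k\le1$ for all $k=1,\dots,r$.

*Part one.* Following [13], we show that
$$\Sigma_k\le1-1/q_k,\qquad k=1,\dots,r.\tag{23}$$
Fix $k$, and let $l\in\{0,\dots,k\}$ be the largest index with $\Pi_l\ge1/q_l$. Then $\Sigma_l\le1-1/q_l$. For $l<j\le k$,
$$\sum_{\nu=l+1}^j\log\frac1{p_\nu x_\nu}=\log\frac{q_l\Pi_l}{q_j\Pi_j}>0.$$
The $x_j$ are positive and nonincreasing. The inequality $t-1\ge\log t$ and summation by parts therefore give
$$\sum_{j=l+1}^k\Big(\frac1{p_j}-x_j\Big)\ge\sum_{j=l+1}^kx_j\log\frac1{p_jx_j}\ge0.$$
Together with (6), this proves (23). In particular, $\kappa=\Sigma_r\le1-1/q_r$.

*Part two.* By maximality of $\kappa$, some $k\ge1$ satisfies $1-\Sigma_k=\Pi_k$. Write $M=m_1+\dots+m_k$. The $k$ linear forms $m_j-x_jM$ have determinant $1-\Sigma_k=x_1\cdots x_k$. Minkowski's theorem on linear forms gives a nonzero integer vector with
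$$|m_j-x_jM|\le x_j,\qquad j=1,\dots,k.$$
If $M=0$, then $|m_j|\le x_j<1$ for all $j$, which is impossible. After a change of sign we may assume $M\ge1$.

With $N=M+1$ we have $0\le(M-1)x_j\le m_j\le Nx_j$. Summing gives $N(1-\Sigma_k)\le1$, so $N\le q_k\le q_r$ by (23). Put $m_j=0$ for $j>k$. Since $x_j\le(1-1/q_r)d_j$, the lemma follows. ∎

## Appendix E. Proof of Lemma 8

By Lemma 4 we may assume $\alpha\neq1$ and $D\ne0$. Let $\lambda=2\beta$ and $x=\beta/\pi\in[1,q_k)$.

The increments of $\lambda t_j/\pi$ are $x/p_1,\dots,x/p_k$ and $x/q_k<1$. They sum to $x$, whereas their integer parts sum to at most $\lfloor x\rfloor(1-1/q_k)<\lfloor x\rfloor$. So for some $j\in\{1,\dots,k\}$ the angles $\xi=\lambda t_j$ and $\eta=\lambda(t_{j+1}-t_j)$ satisfy
$$\langle\xi/\pi\rangle+\langle\eta/\pi\rangle\ge1.$$
It follows that $\sin\xi\sin\eta\ne0$ and $\sin\xi\,\sin\eta\,\sin(\xi+\eta)\le0$.

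Let $w$ put the weights $\sin\eta$, $-\sin(\xi+\eta)$ and $\sin\xi$ at the points $0$, $t_j$ and $t_{j+1}$. These weights annihilate $e^{\pm i\lambda t}$, so the cosine term of (14) does not contribute to $Q(w)$. The sine term gives
$$Q(w)=\lambda^{-1}\sin\xi\,\sin\eta\,\sin(\xi+\eta)\le0.$$

Let $w'$ be $w$ translated by $\frac12$. For $s\le\frac12\le t$, the function $u(t-s)$ is a fixed linear combination of $e^{\pm i\lambda(t-s)}$. The cross term between $w$ and $w'$ therefore vanishes, and
$$Q(w-w')=2Q(w)\le0.$$
The weights $w-w'$ are supported on $S_k\cup\{0\}$, sum to zero, and are not all zero. By (15), $\mathcal K(S_k)$ is not positive definite. ∎

## Appendix F. Proof of Lemma 9

Write $c=-c_1>0$ and $\beta=i\gamma$ with $\gamma>0$. Then
$$\alpha=1+\frac{2\gamma^2}{c},\qquad D=\cosh\gamma-\alpha\frac{\sinh\gamma}{\gamma},\qquad u=-\frac{a}{4\gamma^2}.$$

*Part i).* Put $\zeta=(\gamma/m)\coth(\gamma/m)$. We show that acceptance implies $\alpha<\zeta$. The inequality $L(1,1)>0$ gives $D>0$, which is the claim for $m=1$.

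For $m\ge2$, put the weight $1/m$ at each node $\tau_j=j/m$ with $0<j<m$, and the weight $-(m-1)/(2m)$ at $0$ and at $1$. These weights sum to zero. Summing a geometric series gives
$$\sigma:=\sum_{j=0}^mw_j\cosh\big(\gamma(2\tau_j-1)\big)=\zeta\frac{\sinh\gamma}{\gamma}-\cosh\gamma.$$
We have $\sigma<0$, because the hyperbolic cosine is larger at the two endpoints than at the interior nodes.

The function $Z(t)=4\gamma^2\sum_jw_ju(t-\tau_j)$ is symmetric about $\frac12$ and satisfies
$$Z''-4\gamma^2Z=-\frac{4\gamma^2}{m}\sum_{j=1}^{m-1}\delta(t-\tau_j)\qquad\text{on }(0,1).$$
One symmetric solution of this equation is the $1/m$-periodic function equal to $\zeta\cosh(2\gamma t-\gamma/m)/\cosh(\gamma/m)$ on $[0,1/m]$. Hence, for some constant $C$,
$$Z(\tau_j)=\zeta+C\cosh\big(\gamma(2\tau_j-1)\big).$$
By (13) and the symmetry of the weights, $Z(0)=-\alpha\sigma/D$. This gives $C=(\alpha-\zeta)/D$, and so
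$$4\gamma^2Q(w)=\sum_jw_jZ(\tau_j)=\frac{\sigma(\alpha-\zeta)}{D}.$$
Acceptance requires $Q(w)>0$, that is, $\alpha<\zeta$.

Finally, $z\coth z\le1+z^2/3$. Thus $2\gamma^2/c<\gamma^2/(3m^2)$, which means $c>6m^2$.

*Part ii).* Fix $c>6r^2$ and let $\gamma\to0$. Then
$$D=\gamma^2\,\frac{c-6}{3c}+O(\gamma^4),$$
so Lemma 4 applies for small $\gamma$. By (13) and (14), $a(0)\to+\infty$ and
$$a(\tau)-a(0)\longrightarrow\frac{6c}{c-6}\,\tau^2\qquad\text{uniformly on }[-1,1].$$

To real weights $w_1,\dots,w_r$ associate the step function $f=\sum_jw_j\mathbf 1_{[0,\tau_j]}$. By (8), the quadratic form of $\mathcal K(T)$ equals $a(0)(\int f)^2$ plus a form that converges to
$$Q_0(f)=\int f^2+\frac{6c}{c-6}\iint(t-s)^2f(s)f(t)\,ds\,dt.$$

Suppose that $\int f=0$. The double integral is then $-2(\int gf)^2$, where $g$ is obtained by averaging $t-\tau_r/2$ over each interval $[\tau_{j-1},\tau_j]$. We have
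$$\int_0^{\tau_r}g^2=\frac1{12}\Big(\tau_r^3-\sum_{j=1}^r(\tau_j-\tau_{j-1})^3\Big)\le\frac{1-r^{-2}}{12}.$$
The Cauchy–Schwarz inequality now gives
$$Q_0(f)\ge\frac{c\,r^{-2}-6}{c-6}\int f^2.$$

So $Q_0$ is positive definite on the hyperplane $\int f=0$. By Finsler's lemma, $Q_0(f)+\mu(\int f)^2$ is positive definite for some $\mu>0$. Since $a(0)\to+\infty$, we obtain $\mathcal K(T)>0$ for all sufficiently small $\gamma$. ∎
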